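# Quantics Compression in Two Bases Forces Rational Polyhedral Structure of Tensors and Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an inverse theorem for quantics tensor train (QTT) approximation in any fixed dimension $d$. The digits of equal weight of all $d$ indices form one mode, as in the usual QTT format for matrices. Suppose that an array of size $N^d$ and Euclidean norm at most 1 lies within $\varepsilon$ of QTT rank $r$, both in base 2 and in an odd base $q\ge3$. Then it lies within $Q\varepsilon$ of a linear combination of $Q$ plane waves, each truncated to a polytope whose faces have integer normals of length at most $Q$. For fixed $d$ and $q$, the number $Q$ is quasi-polynomial in $r+\log(N/\varepsilon)$. Conversely, such combinations have small ranks in every base. This characterises the families of arrays and matrices that have quasi-polylogarithmic ranks in bases 2 and 3 at all accuracies. An example shows that $Q$ cannot be polynomial.

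*AMS Subject Classification:* 15A69, 41A27, 65F55, 11B85

*Key words:* quantics folding, tensor train, inverse theorem, structured matrices, Cobham–Semenov theorem.

## 1 Introduction

### 1.1 Direct and inverse results on quantics approximation

The quantics method [9, 17] regards the digits of an index as separate variables and approximates the resulting tensor in low rank. Khoromskij [9] showed that exponential, trigonometric and polynomial vectors have ranks independent of their length, whatever the folding base. Small ranks have since been established for the discrete Laplacian [7], for functions with corner and point singularities [8, 13], and for smooth and band-limited functions [12].

These are direct theorems. In the opposite direction, Ali and Nouy [1] proved that QTT approximation classes embed in no Besov space. The obstruction comes from self-similar functions adapted to the folding base.

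The base, however, is chosen by the user. It is therefore natural to ask which data can be compressed in both of the bases 2 and 3 recommended in [9].

### 1.2 Why rational polytopes survive a change of base

Extend an array $f$ on $\{0,\dots,N-1\}^d$ by zero to $\mathbb Z^d$. For an integer $M\ge1$, its *blocks* are
$$f_x(y)=f(Mx+y),\qquad y\in\{0,\dots,M-1\}^d,\quad x\in\mathbb Z^d.$$
Let $\operatorname{rank}_Mf$ be the dimension of their span. The same definition applies to vector-valued $f$.

Fold $f$ in base $p$, placing digits of equal weight in one mode of size $p^d$. The rows of the unfolding matrices are blocks. Hence the maximal TT rank, called the QTT$_p$-rank, equals $\max_j\operatorname{rank}_{p^j}f$.

Put $e(x)=e^{2\pi ix}$. A *polyhedral wave of height $H$* is a function $1_P(n)e(\xi\cdot n)$ with $\xi\in\mathbb R^d$, where the polytope $P$ is given by at most $d(d+3)$ inequalities $\nu\cdot n\le c$ with $\nu\in\mathbb Z^d$ and $|\nu|\le H$.

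**Proposition 1.1** *A polyhedral wave of height $H$ has $\operatorname{rank}_M\le(dH+2)^{d(d+3)}$ for every $M$.*

*Proof.* A block of a half-space depends only on the integer $\nu\cdot x$. It is empty or full for all but $dH+1$ values of this integer. The wave has rank 1, and ranks are submultiplicative. ∎

For $d=2$, a polyhedral wave is a modulated summation operator
$$v\mapsto\Big(e(\xi_1i)\sum_{\alpha(i)\le j\le\beta(i)}e(\xi_2j)v_j\Big)_i,$$
whose limits are piecewise linear with rational slopes. Identity, shift and difference matrices are short combinations of these. Slanted faces are essential: a wave truncated to an axis-parallel rectangle is a rank-1 matrix, so few such terms cannot approximate the identity.

### 1.3 The inverse theorem

Norms are Euclidean unless stated otherwise, and $\log=\log_2$.

**Theorem 1.2** *Fix $d\ge1$ and an odd $q\ge3$. Let $f$ be an array of size $N^d$ with $\|f\|\le1$, and let $0<\varepsilon<1/2$. Suppose that, for $p=2$ and for $p=q$, the array $f$ is within $\varepsilon$ of an array of QTT$_p$-rank at most $r$. Then $f$ is within $Q\varepsilon$ of a linear combination of at most $Q$ polyhedral waves of height $Q$, where*
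$$Q=\exp\Big(C\log^C\big(2+r+\log(N/\varepsilon)\big)\Big),\qquad C=C(d,q).$$

For $\varepsilon=N^{-\alpha}$ and polylogarithmic $r$, which is the regime of [9], we get $Q=\exp((\log\log N)^{O(1)})$.

Call a bound of the form $\exp(C(\log\log(4N/\varepsilon))^C)$ *quasi-polylogarithmic*. A family of arrays of norm at most 1 is *$p$-compressible* if its members have $\varepsilon$-approximations of quasi-polylogarithmic QTT$_p$-rank for all $0<\varepsilon<1/2$, with a common constant $C$.

**Corollary 1.3** *For fixed $d$, the following properties of such a family are equivalent.*

*(A) It is 2-compressible and $q$-compressible for some odd $q\ge3$.*

*(B) Its members have $\varepsilon$-approximations by polyhedral waves, quasi-polylogarithmic in number and height.*

*(C) It is $p$-compressible for every $p\ge2$.*

*The errors may equally be measured in the maximum norm or, for matrices, in the spectral norm.*

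The closest earlier results come from automata theory. By the theorems of Cobham [3] and Semenov [19], a subset of $\mathbb N^d$ recognised by finite automata in two multiplicatively independent bases is definable by linear inequalities and congruences. For $d=1$, Bell [2] treated regular sequences, Mol et al. [15] long finite prefixes, and Konieczny [10] exceptional sets of density zero. In tensor language, these results concern one core repeated at every level. In Theorem 1.2 the cores are arbitrary, the rank may grow with $N$, and the representations are approximate.

### 1.4 Outline of the proof

Section 2 collects tools. Section 3 studies measures whose high and low digits are nearly independent in both bases. Section 4 applies the results to $|f|^2$ and its filtered versions. At each scale, away from a few cubes, the spectrum of $f$ turns out to lie near a few rational hyperplanes. This permits induction on $d$. Section 5 gives consequences and a lower bound.

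The comparison of two block partitions follows Krebs [11]. The multiscale use of entropy is inspired by Rudolph [18] and Hochman [6]. The deletion procedure of §4.1 is related to outlier removal [4].

## 2 Ranks, filters and auxiliary results

### 2.1 Conventions and rank calculus

We prove Theorem 1.2 under a weaker hypothesis, suited to induction.

**(H)** The function $f$ is supported in $[-2^L,2^L)^d$ and $\|f\|\le1$. For every power $M$ of 2 or of $q$, there is $f^M\in\ell^2(\mathbb Z^d)$ with $\operatorname{rank}_Mf^M\le r$ and $\|f-f^M\|\le\varepsilon$.

Let $\Lambda=2^\lambda$ be the least power of 2 exceeding $r$, $L$, $\log(1/\varepsilon)$ and a large constant. Constants $c,C>0$ depend only on $d$ and $q$. The letter $Q$ denotes quantities bounded by $\exp(C\lambda^C)$, and may change from line to line. An error is *negligible* if it is at most $2^{-\Lambda^2}$. Cubes are dyadic, and floors and residues are taken coordinatewise.

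**Lemma 2.1** *(A) $\operatorname{rank}_M$ is subadditive and submultiplicative.*

*(B) $\operatorname{rank}_M(K*f)\le2^d\operatorname{rank}_MK\cdot\operatorname{rank}_Mf$. If a possibly vector-valued $K$ is supported in $[-M,M]^d$, then $\operatorname{rank}_M(K*f)\le3^d\operatorname{rank}_Mf$.*

*(C) $\operatorname{rank}_M(f\circ\mathsf A)\le(C\|\mathsf A\|)^d\operatorname{rank}_Mf$ for $\mathsf A\in GL_d(\mathbb Z)$.*

*(D) The contraction $\sum_{n_1}p(n_1)f(n_1,\cdot)$ has rank at most $\operatorname{rank}_Mp\cdot\operatorname{rank}_Mf$.*

*Proof.* For (A), (D) and the first part of (B), expand the blocks in bases. The convolution of two blocks meets at most $2^d$ blocks. In the remaining cases, each new block is a fixed linear function of $3^d$, respectively $(C\|\mathsf A\|)^d$, blocks of $f$. ∎

### 2.2 Filter banks

Fix a real Gevrey function $\varphi$ supported in $[-1,1]$, with $\sum_j\varphi(\xi-j)^2=1$ and $|\hat\varphi(y)|\le Ce^{-c\sqrt{|y|}}$.

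For $t\ge1$ and $J\in\mathbb Z/2^t$, let $\psi_{t,J}$ be the Fourier multiplier with periodised symbol $\varphi(2^t\xi_1-J)$. For $K\in(\mathbb Z/2^t)^d$, let $\Psi_{t,K}$ have periodised symbol $\prod_i\varphi(2^t\xi_i-K_i)$. The maps $f\mapsto(\psi_{t,J}f)_J$ and $f\mapsto(\Psi_{t,K}f)_K$ are isometries.

Truncating all kernels to radius $\Lambda^52^t$ changes these maps negligibly. So, up to negligible errors, their values on a set depend only on the input within that distance of the set. The same holds for their adjoints. We refer to this as *locality*.

### 2.3 Quoted results

Write $\mathcal E(Y)=\#\{(y_i)\in Y^4:y_1+y_2=y_3+y_4\}$, and let $\mathbf H$ be Shannon entropy. For independent $U,V$ put $\mathsf d[U;V]=\mathbf H(U-V)-\frac12\mathbf H(U)-\frac12\mathbf H(V)\ge0$.

**(R1)** (Balog–Szemerédi–Gowers [20, §2.5].) If $\mathcal E(Y)\ge|Y|^3/K$, then some $Y'\subset Y$ has $|Y'|\ge(2K)^{-C}|Y|$ and $|Y'-Y'|\le(2K)^C|Y'|$.

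**(R2)** ([5, Theorem 1.3].) Let $U,V$ be finitely supported in an abelian group, with $\mathsf d[U;V]$ below an absolute constant. Then $\mathsf d[U;U_\Gamma]\le C\,\mathsf d[U;V]$ for some finite subgroup $\Gamma$, where $U_\Gamma$ is uniform on $\Gamma$.

**(R3)** (Large sieve [16].) If $\Theta\in\ell^2(\mathbb Z)$ has spectrum in an arc of length $\omega$, and $S\subset\mathbb Z$ is $\rho$-separated, then $\sum_{s\in S}|\Theta(s)|^2\le C(\omega+1/\rho)\|\Theta\|^2$.

**(R4)** (Linear forms in logarithms [14].) Let $\beta>0$ be rational, with numerator and denominator at most $2^k$, $k\ge1$, and let $|t|,|j|\le4\Lambda$. Then $|2^tq^j\beta-1|$ is either zero or at least $2^{-Ck\lambda}$.

For $M=2^t$, let $M'$ be the power of $q$ in $[M,qM)$, and put $s_x=Mx\bmod M'$. Call $k\in[1,t]$ *admissible at $t$* if the numbers $s_x$ are $2^{t-k}/(2q)$-separated as $x$ runs through any $2^k$ consecutive integers.

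**Lemma 2.2** *There is an integer $B=C\lambda$ such that, whenever $1\le k_0\le t\le2\Lambda$, some $k\in[k_0,Bk_0]$ is admissible at $t$.*

*Proof.* The fraction $\theta=M/M'$ is reduced. Let $D_1$ be its first convergent denominator that is at least $2^{k_0}$, and let $p_0/D_0$ be the preceding convergent. Put $k=\min(\lfloor\log D_1\rfloor,t)$, so that $2^k\le D_1\le q2^k$. For $0<x<D_1$ we have $\operatorname{dist}(x\theta,\mathbb Z)\ge1/(2D_1)$. Hence $k$ is admissible.

Also $0<|D_0\theta-p_0|\le1/D_1$. If $p_0=0$, this gives $D_1\le q$. Otherwise (R4) gives $\log D_1\le Ck_0\lambda$. ∎

## 3 Measures with nearly independent digits in two bases

A *range* consists of integers $0\le a<b\le2\Lambda$ with $\ell=b-a\ge\lambda^3$, together with integers
$$a'\in[a,a+\Delta],\qquad b'\in[b-\Delta,b],\qquad\text{where }\Delta=\lfloor\ell/(40B)\rfloor.$$
Put $a_1=a'+10\lambda$ and $b_1=b'-10\lambda$. Let $\mathcal M$ consist of the numbers $M=2^t$ and $M'$ for $a_1\le t\le b_1$.

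By Lemma 2.2, fix $k_-\in[a_1-a,\ell/20]$ admissible at $a_1$, and $k_+\in[b-b_1,\ell/20]$ admissible at $b_1$.

**Definition 3.1** *A probability measure $\mu$ on $\mathbb Z^d$ is decoupled if, for each $M\in\mathcal M$, there are probability vectors $\pi_M,\pi'_M$ with*
$$\mu(Mx+y)\le\Lambda^4\pi_M(x)\pi'_M(y),\qquad y\in\{0,\dots,M-1\}^d.$$

In this section $\mu$ is decoupled and $n$ has law $\mu$.

### 3.1 The information profile is nearly concave

For a function $U$ of $n$, let $\iota(U)$ be minus the logarithm of the probability of its observed value. For any probability vector $\pi$, Markov's inequality gives
$$\mathbb P\big(\pi(U)>K2^{-\iota(U)}\big)\le1/K.\tag{3.1}$$
Write $X\lesssim Y$ if $X\le Y+C\lambda$ outside an event of probability $C\Lambda^{-10}$, and $X\approx Y$ if this holds in both directions. Taking $K=\Lambda^{10}$ gives three rules.

- **(I1)** $\iota(U,V)\lesssim\iota(U)+\iota(V)$.
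- **(I2)** If $V$ has at most $N(U)$ possible values given $U$, then $\iota(V)\lesssim\iota(U)+\log N(U)$.
- **(I3)** If $M\in\mathcal M$, $U$ is a function of $\lfloor n/M\rfloor$, and $V$ is a function of $n\bmod M$, then $\iota(U,V)\approx\iota(U)+\iota(V)$.

For (I1), take $\pi$ to be the product of the marginals. For (I2), spread the probability of each value of $U$ evenly over the possible values of $V$. For (I3), use the images of $\pi_M$ and $\pi_M'$.

Let $I_t(n)$ be the cube of side $2^t$ containing $n$. Define
$$F(t)=\log\mu(I_t(n)),\qquad n_{[s,v)}=\lfloor(n\bmod2^v)/2^s\rfloor.$$
Let $N_{s,v}$ count the cubes of side $2^s$ and positive mass in $I_v(n)$. For $0\le s\le v\le4\Lambda$, the rules give
$$0\le F(v)-F(s)\lesssim\log N_{s,v}\le d(v-s),\tag{3.2}$$
$$\iota(n_{[s,v)})\approx F(v)-F(s)\qquad\text{if }a_1\le v\le b_1.\tag{3.3}$$

Now let $k$ be admissible at $t\in[a_1,b_1]$. With $M=2^t$, put
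$$x=\lfloor n/M\rfloor,\quad y=n_{[t-k,t)},\quad\sigma=\lfloor s_x/2^{t-k}\rfloor,$$
$$\alpha=F(t+k)-F(t),\qquad\beta=F(t)-F(t-k).$$
We claim that
$$\iota(y,\sigma)\approx\iota(y)+\iota(\sigma),\qquad\iota(\sigma)\gtrsim\alpha,\qquad\iota(y+\sigma)\lesssim\beta.\tag{3.4}$$

The first relation is (I3). By admissibility, $\sigma$ and $\lfloor x/2^k\rfloor$ leave $O(1)$ choices for $x$, which gives the second.

For the third, put $\tilde x=\lfloor n/M'\rfloor$ and $z=\lfloor(n\bmod M')/2^{t-k}\rfloor$. Since $n\equiv s_x+(n\bmod M)\pmod{M'}$, there are $O(1)$ choices for $y+\sigma$ given $z$. There are also $O(1)$ choices for $(\tilde x,z)$ given $I_{t-k}(n)$, and for $x$ given $\tilde x$. By (I2), and (I3) at $M'$,
$$\iota(y+\sigma)\lesssim\iota(z)\approx\iota(\tilde x,z)-\iota(\tilde x)\lesssim-F(t-k)+F(t).$$

Call $n$ *typical* if all $O(\Lambda^2)$ relations (3.2)–(3.4) hold at $n$.

**Lemma 3.2** *Fix $t,k$ as above. Let $A$ be a set of typical points, with $\mu(A)\ge\Lambda^{-10}$, on which $\lfloor\alpha\rfloor$ and $\lfloor\beta\rfloor$ are constant. The set $Y$ of values of $y$ on $A$ satisfies*
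$$|Y|=2^{\beta+O(\lambda)},\qquad\mathcal E(Y)\ge2^{\alpha-\beta-O(\lambda)}|Y|^3.$$

*Proof.* Each element of $Y$ has probability $2^{-\beta+O(\lambda)}$, which gives the size of $Y$.

Let $Y_1$ be the set of values of $y+\sigma$ on $A$. Let $p$ be the law of $\sigma$, restricted to its values on $A$. By (3.4), $|Y_1|\le2^{\beta+O(\lambda)}$, $\|p\|_2^2\le2^{-\alpha+O(\lambda)}$, and
$$\mu(A)\le2^{-\beta+O(\lambda)}\langle1_Y*p,1_{Y_1}\rangle.$$
Therefore $\|1_Y*p\|_2^2\ge2^{\beta-O(\lambda)}$. On the other hand, Parseval's identity, Cauchy–Schwarz and $|\hat p|\le1$ give $\|1_Y*p\|_2^2\le\mathcal E(Y)^{1/2}\|p\|_2$. ∎

For each $(t,k)$, partition the typical points according to $(\lfloor\alpha\rfloor,\lfloor\beta\rfloor)$, and discard the parts of measure below $\Lambda^{-10}$. Call the remaining points *regular*. They have measure $1-O(\Lambda^{-6})$. Since $\mathcal E(Y)\le|Y|^3$, they satisfy
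$$F(t+k)-2F(t)+F(t-k)\le C\lambda\tag{3.5}$$
for every $t\in[a_1,b_1]$ and every $k$ admissible at $t$.

**Lemma 3.3** *At a regular point, the least concave majorant $\bar F$ of $F$ on $[a_1,b_1]$ satisfies $\bar F-F\le E:=C\lambda^4$.*

*Proof.* Take $[s,v]\subset[a_1,b_1]$, and let $F_0$ be $F$ minus its chord on this interval. Minimise
$$F_0(t)+C'\lambda^3\big(\ln(t-s+1)+\ln(v-t+1)\big).$$
Suppose that a minimum point is at distance $\rho\ge B$ from the nearer endpoint. Lemma 2.2 supplies an admissible $k\in[\rho/(2B),\rho]$. At this step size, the bracket has second difference at most $-1/(16B^2)$. For large $C'$, (3.5) makes the total second difference negative, which is impossible at a minimum.

Thus $\rho<B$, and there $|F_0|\le C\lambda^2$ by (3.2). It follows that $F_0\ge-C\lambda^4$ throughout $[s,v]$. ∎

Write $\gamma_t=\bar F(t+1)-\bar F(t)$. These slopes are nonincreasing. On the middle third of $[a,b]$ they are at most $C\lambda$, by (3.2) and Lemma 3.3.

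### 3.2 Nearly linear profiles produce subgroups

Let $\Gamma$ be a subgroup of $(\mathbb Z/2^m)^d$. We say that a set $A$ *fills $\Gamma$ on $[s,s+m]$* if the values of $n_{[s,s+m)}$ on $A$ cover at least half of some coset of $\Gamma$.

**Lemma 3.4** *Let $k$ be admissible at $t\le b_1$, with $t-k\ge a_1$. Let $A$ consist of regular points, with $\mu(A)\ge\Lambda^{-4}$ and $\beta-\alpha\le G$ on $A$, where $G\ge0$. If $k\ge Cm(G+\lambda)$, then $A$ fills a subgroup $\Gamma$ on some $[s,s+m]\subset[t-k,t]$, and*
$$\log|\Gamma|\ge\inf_A\big(F(s+m)-F(s)\big)-C\lambda.$$

*Proof.* Pass to a subset of $A$ to which Lemma 3.2 applies. By (R1), there is $Y'\subset Y$ for which both $\log(|Y|/|Y'|)$ and $\log(|Y'-Y'|/|Y'|)$ are $O(G+\lambda)$.

Let $U,U'$ be independent and uniform on $Y'$. Divide their digits, from the lowest upwards, into groups $U_j,U'_j$ of length $m$. The last group may be shorter. The lower groups determine the borrow in $U-U'$, so the chain rule gives
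$$\sum_j\mathbb E\,\mathsf d\big[(U_j|U_{<j});(U'_j|U'_{<j})\big]\le\mathbf H(U-U')-\mathbf H(U)=O(G+\lambda).$$
The distances for full groups are taken in $(\mathbb Z/2^m)^d$.

The relative entropy of $U$ with respect to the law of $y$ is also $O(G+\lambda)$. It is the sum of the expected conditional relative entropies of the groups. Hence, for some full group and some values of the lower groups, both the distance and the conditional relative entropy are below a prescribed small constant.

Let $V$ have this conditional law of $U_j$, and let $[s,s+m)$ be the position of the group. By (3.3), on $A$ the information of this group of $y$, given the lower groups, is $F(s+m)-F(s)+O(\lambda)$. The bound on the relative entropy then gives
$$\mathbf H(V)\ge\inf_A\big(F(s+m)-F(s)\big)-O(\lambda).$$

Choose $\Gamma$ by (R2), and put $\bar V=V\bmod\Gamma$. Then
$$\mathbf H(\bar V)+\big(\log|\Gamma|-\mathbf H(V|\bar V)\big)=2\mathsf d[V;U_\Gamma]\le1.$$
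Both terms on the left are nonnegative. So $\mathbf H(V)\le\log|\Gamma|+1$, and $V$ takes at least $|\Gamma|/2$ values in some coset. ∎

**Lemma 3.5** *Let $C\lambda^4\le Z\le\Lambda^{1/4}$ and $\eta=CZ^2\lambda^6/\ell$, with sufficiently large constants. Let $A_0$ be a set of regular points of measure at least $1/4$. Suppose that, at each of them, $\gamma_t>\eta$ throughout the middle third of $[a,b]$.*

*(A) The set $A_0$ fills a subgroup of order at least $2^Z$ on some subinterval of $[a_1,b_1]$.*

*(B) If $d=1$, these slopes cannot all be below $1-\eta$.*

*Proof.* Use the coordinate $\ln\gamma$ for (A). For (B), argue by contradiction and use $\ln(\gamma/(1-\gamma))$. In both cases the coordinate ranges over an interval of length $O(\lambda)$. Divide this interval into cells of length $\zeta=1/(C'Z)$.

By monotonicity, at each point of $A_0$ some $c\ell\zeta/\lambda$ consecutive slopes lie in one cell. By Lemma 2.2, this run contains an interval $[t-k,t+k]$ with $k\ge c\ell\zeta/\lambda^2$ admissible at $t$. The cell, $t$ and $k$ are constant on a set $A\subset A_0$ of measure at least $\Lambda^{-4}$.

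Let $\gamma$ be one of these slopes. Put $\vartheta=\gamma$ for (A) and $\vartheta=\gamma(1-\gamma)$ for (B). Then $\vartheta\ge\eta/2$, and all slopes in the cell are within $2\vartheta\zeta$ of $\gamma$. Take
$$G=4\vartheta\zeta k+2E,\qquad m=\lceil4Z/\vartheta\rceil\le5Z/\vartheta.$$
We have $\beta-\alpha\le G$ on $A$, and
$$m(G+\lambda)\le20k/C'+15ZE/\vartheta.$$
Choose first $C'$ and then the constant in $\eta$ large. Lemma 3.4 then applies and gives
$$\log|\Gamma|\ge\gamma m/2-E-C\lambda\ge Z\gamma/\vartheta.$$
This proves (A).

In case (B), $|\Gamma|=2^{m'}$ with $m'\ge Z/(1-\gamma)$, and $\Gamma$ consists of the multiples of $2^{m-m'}$. The top $m'$ digits of the group therefore take at least $2^{m'-1}$ values on $A$. One of these values has information at least $m'-1$. But (3.3) bounds its information by
$$(\gamma+2\vartheta\zeta)m'+E+C\lambda\le m'-Z/2+E+C\lambda<m'-1.\qquad∎$$

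### 3.3 Two concentration results

Suppose that, at a regular point, some slope in the middle third is at most $\eta$. Then (3.5) at $b_1$ gives
$$F(b)-F(b_1)\le F(b_1)-F(b_1-k_+)+C\lambda\le\eta\ell+E+C\lambda.\tag{3.6}$$

**Proposition 3.6** *For $d=1$, at least one of the following holds.*

*(A) With probability at least $1/2$, we have $\mu(I_{b_1}(n))\ge\mu(I_b(n))/Q$.*

*(B) Some dyadic interval of length $2^{a_1+k_-}$ contains at least $2^{k_-}/Q$ dyadic intervals of length $2^{a_1}$ and positive mass.*

*Proof.* Take $Z=C\lambda^4$. If a regular point has a slope of at least $1-\eta$ in the middle third, then $F(a_1+k_-)-F(a_1)\ge k_--\eta\ell-E$. Now (3.2) gives (B). Otherwise Lemma 3.5(B) and (3.6) give (A). ∎

The next result is the source of the rational directions.

**Proposition 3.7** *Let $R(H)=\exp(C\log^C(\Lambda H))$ be given. There is $H_*\le Q$, independent of the range and of $\mu$, with the following property. Suppose that, for every primitive $u\in\mathbb Z^d$ with $|u|\le H_*$, each progression $n+2^a\mathbb Zu$ contains at most $R(|u|)$ points of $\operatorname{supp}\mu$. Then $\mu(I_{b_1}(n))\ge\mu(I_b(n))/Q$ with probability at least $1/2$.*

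*Proof.* With sufficiently large constants, define
$$H_0=2,\qquad H_{i+1}=\big(\Lambda H_iR((CH_i)^d)\big)^{C},\qquad H_*=(CH_d)^d,$$
and put $Z=C(\lambda^4+\log H_d)$. Then $Z\le\lambda^C$.

*Step 1: few digit values lie on a line.* For $a_1\le s<v\le b_1$, let $y=n_{[s,v)}$ and let $\bar y$ be its class modulo $\mathbb Zu$. Given $n\bmod2^s$, $\bar y$ and $\lfloor n/2^v\rfloor$, there are at most $R(|u|)$ choices for $n$. Apply (I1)–(I3), now with $K=\Lambda^{10}|u|^{d+1}$ in (3.1). Outside one event of probability $O(\Lambda^{-8})$, for all these $s,v,u$,
$$\iota(y)\le\iota(\bar y)+\log R(|u|)+C\log(\Lambda|u|).$$
Thus, off this event, $y$ takes at most
$$R(|u|)(\Lambda|u|)^C\tag{3.7}$$
values on any line parallel to $u$.

Suppose that the conclusion fails. By (3.6) and Lemma 3.5(A), a set $A_0$ avoiding the exceptional event fills a subgroup $\Gamma$ with $|\Gamma|\ge2^Z$, on some $[s,s+m]$.

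*Step 2: a short rational direction.* The lattice $\mathcal L=2^{-m}\Gamma+\mathbb Z^d$ has covolume $1/|\Gamma|$. Let $\rho_1\le\dots\le\rho_d$ be its successive minima. Minkowski's theorem gives $\rho_1\le1/H_d$.

Take the largest $j\le d$ with $\rho_j\le1/H_{d+1-j}$. Put $H=H_{d-j}$ and $\delta=1/H_{d+1-j}$. Let $V$ be the span of vectors realising the first $j$ minima.

Every point of $V$ is within $d\delta$ of $\mathcal L\cap V$. If $j<d$, it follows that every lattice point outside $V$ is at distance at least $\rho_{j+1}-d\delta\ge1/(2H)$ from $V$. So the integer points of $[0,X]^d$ have at most $(CXH)^{d-j}$ distinct projections on $V^\perp$. For $X=(CH)^d$, two projections coincide. Hence $V$ contains a primitive integer vector $u$ with $|u|\le(CH)^d$. This is trivial if $j=d$.

*Step 3: many digit values lie on a line.* Choose $m'$ with $\delta\le2^{-m'}<2\delta$. We have $m'\le m$, because $\rho_1\ge2^{-m}$. For $0\le p<2^{m'}$, choose $g_p\in\mathcal L$ within $d\delta$ of $p2^{-m'}u$.

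View the filled coset in $\mathbb R^d/\mathbb Z^d$. By averaging, it contains a point $z$ such that $z+g_p$ is attained on $A_0$ for at least half of the $p$. The top $m'$ digits of these values are
$$\lfloor2^{m'}z\rfloor+pu+v_p-2^{m'}w_p,$$
with integer vectors $v_p=O(1)$ and $w_p=O(|u|)$. At least $c/(\delta|u|^d)$ of them share the pair $(v_p,w_p)$. These are distinct points of one line parallel to $u$. By the definition of $H_{i+1}$, this contradicts (3.7). ∎

## 4 From concentration to accurate approximation

In this section $f$ satisfies (H). Section 3 locates only a fraction $1/Q$ of the mass. To reach accuracy $Q\varepsilon$, we remove such fractions repeatedly, in a way that does not increase the relevant ranks.

### 4.1 Weighted remainders

Fix a range. Let $h=(h_J)_{J\in T}$ consist of some of the components of one of the two filter banks of level $a'$, applied to $f$. Let $S$ be a union of cubes of side $W=2^{b'}$. Define
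$$w(n)=2^{-\operatorname{dist}_\infty(n,S)/W},\qquad g=wh,$$
with $g=0$ if $S$ is empty.

**Lemma 4.1** *Suppose that $\|g\|\ge\Lambda^3\varepsilon$, and normalise $g$ to norm 1.*

*(A) For every $M\in\mathcal M$, there is $g^M$ with $\operatorname{rank}_Mg^M\le3^dr$ and $\|g-g^M\|\le\Lambda^{-2}$.*

*(B) Any set carrying at least $3/4$ of $|g|^2$ supports a probability measure $\mu\le2|g|^2$ such that*
$$\mu(Mx+y)\le\Lambda^2\|g_x\|^2\pi'_M(y),\qquad M\in\mathcal M,\tag{4.1}$$
*for some probability vectors $\pi'_M$.*

*Proof.* (A) Replace $f$ by $f^M$ and truncate the kernels. This changes $h$ by at most $2\varepsilon$. Then freeze $w$ on each block, where it varies by a factor $1+O(\Lambda^{-10})$. Lemma 2.1(B) bounds the rank.

(B) For each $M$, discard the points where $|g|>2|g^M|$ and the blocks where $\|g^M_x\|>2\|g_x\|$. This costs mass at most $5\Lambda^{-4}$ for each $M$. At the remaining points,
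$$|g(Mx+y)|^2\le16\|g_x\|^2\sum_i|v_i(y)|^2,$$
where $(v_i)$ is an orthonormal basis for the span of the blocks of $g^M$. Restrict $|g|^2$ to what remains of the given set, and normalise. ∎

We return to the unnormalised $g$ and use two *deletions*.

- If a set carries a fraction $\tau\ge1/Q$ of $\|g\|^2$, delete from $S$ all cubes within distance $2\Lambda W$ of it. The weight decreases everywhere, and the mass on this set falls to at most $2^{-4\Lambda}$.
- If one component carries a fraction $\tau$, delete it from $T$.

While $\|g\|\ge\Lambda^3\varepsilon$, either deletion multiplies $\|g\|^2$ by at most $1-\tau/2$. Hence at most $O(\Lambda/\tau)\le Q$ deletions can occur.

### 4.2 Structure along one direction

A *segment* is a dyadic interval on a line parallel to $e_1$. A *rod* is a dyadic box of size $2^b\times2^{b_1}\times\dots\times2^{b_1}$.

**Lemma 4.2** *In Lemma 4.1, suppose that $h_J=\psi_{a',J}f$, and that all $J/2^{a'}$ with $J\in T$ lie in an arc of length $C2^{-a}$. Then mass at least $1/Q$ is carried either by one component $g_J$, or by a set consisting of one cube of side $2^{b_1}$ from each rod.*

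*Proof.* Put $M=2^{a_1}$ and $\delta=\Lambda^{-2}$.

*Step 1: good blocks.* Let $P$ act on component $J$ as the sum of $\psi_{a',J'}^2$ over $J'\in\{J-1,J,J+1\}$. Then $Ph=h$. Within distance $M$, the weight varies by a factor $1+O(\Lambda^{-10})$. The kernels of $P$ have bounded $\ell^1$-norms and negligible tails beyond this distance. Therefore
$$\|Pg-g\|=\|P(wh)-wPh\|/\|wh\|\le\delta.$$

Let $V$ be spanned by those of the first $3^dr$ eigenvectors of $\sum_xg_xg_x^*$ whose eigenvalues are at least $\delta^2/(3^dr)$. Then $\sum_x\operatorname{dist}(g_x,V)^2\le2\delta^2$. Each of these unit eigenvectors $v$ satisfies
$$\|v_J\|^2\le3^dr\delta^{-2}\|g_J\|^2.\tag{4.2}$$

Let $z_x$ be the restriction of $g^{M'}(M'\lfloor Mx/M'\rfloor+\cdot)$ to $[-M',3M')^d$. These functions lie in a space $V'$ of dimension $O(r)$, and $\sum_x\|z_x\|^2\le C$. By locality,
$$\sum_x\big\|(Pz_x)(s_x+\cdot)|_{[0,M)^d}-g_x\big\|^2\le C\delta^2.$$

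Call $x$ *good* if $\|z_x\|\le C'\|g_x\|$, and if both the norm in the last sum and $\operatorname{dist}(g_x,V)$ are at most $\|g_x\|/10$. For large $C'$, good blocks carry mass at least $3/4$.

For a good block, $(Pz_x)(s_x+\cdot)$ has inner product of modulus at least $\|g_x\|^2/2$ with the projection of $g_x$ on $V$. Expand in the eigenvectors $v$ and in a fixed orthonormal basis of $V'$. This gives basis vectors $v,z$ with
$$|\langle(Pz)(s_x+\cdot),v\rangle|\ge c/r.\tag{4.3}$$

*Step 2: conditioning on lines.* Take $\mu$ from Lemma 4.1(B), supported on good blocks. Apply (3.1) to $(n_2,\dots,n_d)$ with $K=\Lambda^2$, taking for $\pi$ the corresponding marginal of the product measure in (4.1). It follows that the conditional measures on lines parallel to $e_1$ are decoupled, except on lines of total mass $O(1/\Lambda)$.

Suppose that all the decoupled lines satisfy Proposition 3.6(A). In each segment of length $2^b$, choose the heaviest subsegment of length $2^{b_1}$. The chosen subsegments have total mass at least $1/Q$. By (4.1), their mass within one rod is at most $\Lambda^2$ times the largest $|g|^2$-mass of a cube of side $2^{b_1}$ in that rod. This gives the second alternative.

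*Step 3: a heavy component.* Otherwise some line satisfies Proposition 3.6(B). After fixing the pair $(v,z)$, we find at least $2^{k_-}/Q$ solutions $x$ of (4.3). They differ only in $x_1$, which stays in a run of $2^{k_-}$ integers. Write $s_x=(s,s_\perp)$, where $s_\perp$ is fixed, and put
$$\Theta(s)=\langle(Pz)((s,s_\perp)+\cdot),v\rangle=\sum_J\Theta_J(s).$$

Young's inequality on each line and Cauchy–Schwarz give $\|\Theta_J\|\le\sqrt M\|z_J\|\|v_J\|$. The spectra of the $\Theta_J$ have bounded overlap and lie in an arc of length $C2^{-a}$. The relevant $s$ are $c2^{a_1-k_-}$-separated, and $a_1-k_-\le a$. By (R3),
$$2^{k_-}/Q\le C2^{k_--a_1}\|\Theta\|^2\le C2^{k_-}\max_J\|v_J\|^2.$$
Now (4.2) gives the first alternative. ∎

**Lemma 4.3** *Let $1\le t\le L$ and $t_+=t+\lambda^3$. There are a set $\Omega\subset\mathbb Z/2^t$ with $|\Omega|\le Q$, and a union $X$ of cubes of side $2^{t_+}$ with at most $Q$ cubes on each line parallel to $e_1$, such that*
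$$\sum_{J\notin\Omega}\|1_{X^c}\psi_{t,J}f\|^2\le Q\varepsilon^2.$$

*Proof.* We prove a local version by induction on $b-a$, for $0\le a\le t$ and $t_+\le b\le2\Lambda$. In this version, $J/2^t$ is restricted to a dyadic arc $\omega$ of length $2^{-a}$, and the cubes of $X$ are counted on segments of length $2^b$.

If $a=t$, put the single index into $\Omega$ and take $X=\emptyset$. If $b=t_+$, take $X=\mathbb Z^d$.

Otherwise set $a'=\min(a+\Delta,t)$ and $b'=\max(b-\Delta,t_+)$. Start with $S=\mathbb Z^d$, and let $T$ contain the indices $J'$ for which $J'/2^{a'}$ is within $2^{1-a'}$ of $\omega$. Make the deletions supplied by Lemma 4.2 until $\|g\|<\Lambda^3\varepsilon$.

Since $W=\Lambda^{10}2^{b_1}$, one deletion removes at most $\Lambda^C$ cubes from any segment of length $2^b$. So $X'=S^c$ has at most $Q$ cubes on each such segment.

Cover the $2^{1-a'}$-neighbourhoods of the deleted frequencies by at most $Q$ dyadic arcs $\omega_i$ of length $2^{-a'}$. For $J/2^t\in\omega\setminus\bigcup\omega_i$,
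$$\psi_{t,J}f=\psi_{t,J}\sum_{J'\in T}\psi_{a',J'}h_{J'}.$$
We have $w\ge1/2$ within distance $W$ of $S$. By locality, these components together have norm at most $3\Lambda^3\varepsilon$ on $S$.

Apply the induction hypothesis to $(\omega,b')$, obtaining $\Omega_0,X_0$, and to each $(\omega_i,b)$, obtaining $\Omega_i,X_i$. Take
$$\Omega=\Omega_0\cup\bigcup_i\Omega_i,\qquad X=(X'\cap X_0)\cup\bigcup_iX_i.$$
Every pair $(n,J)$ with $n\notin X$ and $J\notin\Omega$ is covered by one of the three estimates.

Each step multiplies the bounds by at most one fixed $Q$. It also either reaches a base case or multiplies $b-a$ by at most $1-c/\lambda$. The depth is therefore $O(\lambda^2)$, and the final bounds are again of the form $Q$.

Finally take $a=0$ and $b=L+2\lambda^3$. Intersect $X$ with $[-2^b,2^b)^d$, outside which all components are negligible. ∎

### 4.3 Structure along all rational directions

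**Proposition 4.4** *For $1\le t\le L$, there are a union $X_t$ of at most $Q$ cubes of side $2^t$, and at most $Q$ sets*
$$\mathcal H_i=\{K\in(\mathbb Z/2^t)^d:u_i\cdot K\equiv c_i\},\qquad u_i\text{ primitive},\quad|u_i|\le Q,$$
*such that*
$$\Big\|1_{X_t^c}\Big(f-\sum_{K\in\bigcup\mathcal H_i}\Psi_{t,K}^2f\Big)\Big\|\le Q\varepsilon.$$

*Proof.* *Step 1: a fixed direction.* For a primitive $u$, choose $\mathsf A\in GL_d(\mathbb Z)$ with $\mathsf Ae_1=u$ and $\|\mathsf A^{\pm1}\|\le C|u|^C$. By Lemma 2.1(C), $f\circ\mathsf A$ satisfies (H), with $\Lambda$ replaced by a number of size $(\Lambda|u|)^C$. Apply Lemma 4.3 to it and change back. The filters become multipliers $\psi^u_{t,J}$ in the variable $u\cdot\xi$.

Let $\Omega_u$ be the $(d|u|+1)$-neighbourhood of $\Omega$. If $u\cdot K\notin\Omega_u$, then
$$\Psi_{t,K}=\Psi_{t,K}\sum_{J\notin\Omega}(\psi^u_{t,J})^2.$$
Let $X_u$ be the image under $\mathsf A$ of the cubes of $X$ and their neighbours. By locality,
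$$\sum_{u\cdot K\notin\Omega_u}\|1_{X_u^c}\Psi_{t,K}f\|^2\le R(|u|)\varepsilon^2,$$
with $R$ of the form required in Proposition 3.7. Enlarging its constant, we may assume that $R(|u|)$ also bounds $|\Omega_u|$ and the number of points of $X_u$ in any progression $n+2^t\mathbb Zu$.

*Step 2: all short directions.* Take $H_*$ from Proposition 3.7. Let the $\mathcal H_i$ be the sets $\{u\cdot K\equiv c\}$ with $u$ primitive, $|u|\le H_*$ and $c\in\Omega_u$. Let $T$ be the complement of their union, and put $h=(\Psi_{t,K}f)_{K\in T}$. Outside $X_*=\bigcap_uX_u$, the function $h$ has norm at most some $\varepsilon_1\in[\Lambda^3\varepsilon,Q\varepsilon]$.

*Step 3: concentration near points.* Let $I$ be a cube of side $2^b$ with $t+\lambda^3\le b\le2\Lambda$. Use the range $a=a'=t$, $b'=b-\Delta$, and start with $S=I$.

The weight is negligible outside the tripled cube $3I$. While $\|g\|>10\varepsilon_1$, Lemma 4.1 therefore gives a decoupled measure on $X_*\cap3I$. With probability at least $3/4$ we have $\mu(I_b(n))\ge3^{-d}/4$. By Proposition 3.7, some cube of side $2^{b_1}$ carries a fraction $1/Q$ of $\|g\|^2$. Delete around it and repeat. In the end, $h$ has norm at most $10\varepsilon_1$ on $I$ outside at most $Q$ subcubes of side $2^{b'}$.

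Start from the $2^d$ cubes at the origin with $b=L+2\lambda^3$, and iterate on the exceptional subcubes. After $O(\lambda^2)$ generations, at most $Q$ cubes remain, with sides between $2^t$ and $2^{t+\lambda^3}$. Outside them, $h$ has norm at most $Q\varepsilon$.

Enlarge these cubes by $\Lambda^52^t$ to obtain $X_t$. The function to be estimated equals $\sum_{K\in T}\Psi_{t,K}h_K$, so locality completes the proof. ∎

### 4.4 Induction on the dimension

*Proof of Theorem 1.2.* We prove the conclusion under (H), by induction on $d$. The case $d=0$ is trivial.

*Step 1: a partition.* Start with the $2^d$ cubes of side $2^L$ that cover the support. Subdivide a cube of side $2^t$, $t\ge1$, whenever it belongs to $X_t$. This gives a partition into at most $Q$ cubes. The indicators of single points are polyhedral waves.

On any other cube $I$ of the partition, of side $2^t$, the function $f$ is within $Q\varepsilon$ of $\sum_i\kappa_if$, where
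$$\kappa_i=\sum_{K\in T_i}\Psi_{t,K}^2,\qquad T_i=\mathcal H_i\setminus\bigcup_{j<i}\mathcal H_j.$$
It suffices to approximate each $1_I\kappa_if$.

*Step 2: ranks of the pieces.* Let $\Phi$ be the inverse Fourier transform of $\varphi^2$. The kernel of $\kappa_i$ is
$$\Big(2^{-td}\sum_{K\in T_i}e(n\cdot K/2^t)\Big)\prod_{j=1}^d\Phi(n_j/2^t).\tag{4.4}$$
Truncate it to the box $|n|_\infty\le\Lambda^52^t$, and replace $\Phi$ by its Taylor polynomial of degree $\Lambda^6$. The $\ell^1$-error is negligible. We show that the new kernel has $\operatorname{rank}_M\le Q$ for every $M$. Only the first factor in (4.4) needs attention.

By inclusion–exclusion, $1_{T_i}$ is a linear combination of indicators of nonempty intersections of the $\mathcal H_j$. In such an intersection, a condition is redundant if its normal lies in the group generated by the earlier normals. Any other normal raises the rank of this group or at least halves its covolume. The covolume lies between 1 and $H_*^d$, so $O(\log H_*)$ conditions suffice. Hence there are at most $Q$ distinct intersections.

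Let $\Gamma\subset\mathbb Z^d$ be generated by the normals of one intersection. The exponential sum over that intersection is a multiple of a wave times $1_{\Gamma+2^t\mathbb Z^d}$. Every point of the real span of $\Gamma$ is within $dH_*$ of $\Gamma$. This has two consequences.

- Every coset $\Gamma+2^tj$ meeting the box can be written with $|j|\le C(\Lambda^5+H_*)$. So at most $Q$ cosets are involved.
- The block at $x$ of the indicator of a coset depends only on $x\bmod\Gamma$. It is nonzero only if $x$ is within $O(1)$ of a fixed translate of the span of $\Gamma$. So its rank is at most $(CH_*)^d$.

This proves the rank bound. By Lemma 2.1(B), for every power $M$ of 2 or $q$, the function $\kappa_if$ is within $2\varepsilon$ of a function with $\operatorname{rank}_M\le Q$. It has norm at most 1. Up to a negligible error, it is supported in a box of side $Q2^L$.

*Step 3: removing one variable.* Choose $\mathsf A\in GL_d(\mathbb Z)$ with $\mathsf Ae_1=u_i$ and $\|\mathsf A^{\pm1}\|\le Q$, and put $g=(\kappa_if)\circ\mathsf A$. In the first variable, $g$ has spectrum in an arc of length $\omega\le Q2^{-t}$. On $\mathsf A^{-1}I$, this variable ranges over an interval of length at most $Q2^t$. Divide that interval into at most $Q$ pieces of diameter at most $1/\omega$.

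On a piece starting at $n_0$, interpolate $\xi\mapsto e((n_1-n_0)\xi)$ at $\Lambda$ points of the arc. The error is at most $C(2\pi)^\Lambda/\Lambda!$. Insert the interpolant into the Fourier inversion formula on each line. This shows that, on the slab over the whole interval, $g$ is within $Q\varepsilon$ of $\mathcal V\otimes\ell^2(\mathbb Z^{d-1})$. Here $\mathcal V$ is spanned by at most $Q$ waves truncated to intervals.

Let $(p_j)$ be an orthonormal basis of $\mathcal V$. By Lemma 2.1(C),(D), the functions
$$g_j=\sum_{n_1}\overline{p_j(n_1)}\,g(n_1,\cdot)$$
satisfy (H) in dimension $d-1$ after a negligible truncation. Their rank parameter is $Q$, their accuracy is $3\varepsilon$, and their depth is $L+\log Q$. By induction, each is within $Q\varepsilon$ of a combination of $Q$ polyhedral waves of height $Q$. Here we use that a composition of two quasi-polynomials is quasi-polynomial.

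Substitute these approximations into $\sum_jp_j\otimes g_j$, undo $\mathsf A$, and multiply by $1_I$. Each resulting term is a wave on a polytope with integer normals of length at most $Q$. The number of inequalities is at most $(d-1)(d+2)+2+2d=d(d+3)$. Summing over $i$ and $I$ completes the proof. ∎

## 5 Consequences and a lower bound

### 5.1 Independence of the base

*Proof of Corollary 1.3.* Assume (A), and apply Theorem 1.2 with accuracy $\varepsilon'=c(\varepsilon/N)^2$. The resulting $Q$ is quasi-polylogarithmic, and $Q\varepsilon'\le\varepsilon$ for a small $c$ depending on the family. This gives (B).

Proposition 1.1 shows that (B) implies (C), since restriction to the index box multiplies ranks by at most $2^d$. Clearly (C) implies (A).

The three norms differ by factors polynomial in $N$, and these do not affect quasi-polylogarithmic bounds. ∎

### 5.2 Tensors and matrices of high order

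In [9], a tensor with many physical modes is folded one mode after another. For this ordering, the bound $Q$ does not depend on the number of modes.

**Corollary 5.1** *Let $\mathbf A$ have $D$ modes, each indexed by $\{0,\dots,N-1\}^d$, with $d=1$ for tensors and $d=2$ for matrices. Suppose that $\|\mathbf A\|\le1$, and that $\mathbf A$ is within $\varepsilon$ of QTT rank $r$ in bases 2 and $q$ when the modes are folded successively. Then there are spaces $\mathcal V_1,\dots,\mathcal V_D$, each spanned by at most $Q$ polyhedral waves of height $Q$, such that*
$$\operatorname{dist}(\mathbf A,\mathcal V_1\otimes\dots\otimes\mathcal V_D)\le\sqrt D\,Q\varepsilon.$$
*Here $Q$ has the form given in Theorem 1.2 and is independent of $D$.*

*Proof.* Contract a rank-$r$ train with any unit vector in all modes except the $j$th. The result has QTT rank at most $r^2$, and all such contractions lie in one space of dimension at most $r^2$.

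Hence the mode-$j$ unfolding of $\mathbf A$ is within $\varepsilon$ of rank $r^2$. Its first $r^2$ left singular vectors, multiplied by their singular values, are contractions of $\mathbf A$ with unit vectors. Theorem 1.2 applies to each, with rank $r^2$.

Let $\mathcal V_j$ be spanned by all the waves obtained. Projection on $\mathcal V_j$ changes $\mathbf A$ by at most $Q\varepsilon$. The $D$ projections commute, so their squared errors add at most. ∎

### 5.3 A polynomial bound is impossible

**Proposition 5.2** *For every large $L$, there is a vector of length $2^L$ whose QTT$_2$- and QTT$_3$-ranks are at most $2L$, and whose approximation to relative accuracy $1/2$ requires at least $\exp(c\log^2L)$ polyhedral waves.*

*Proof.* Put $n_j=6^{4^j}$ for $\sqrt L\le4^j\le L/4$. Take the indicator of the sums $\sum_jc_jn_j$ with $0\le c_j<L$. It has $K\ge\exp(c\log^2L)$ nonzero entries, at mutual distances at least $6^{\sqrt L}>2K$.

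Let $M$ be a power of 2 or 3. If $M$ divides every $n_j$, the rank is 1. Otherwise take the largest $j$ with $M\nmid n_j$. Then $M>2^{4^j}$, so the terms below $j$ sum to less than $M$. The terms above $j$ are multiples of $M$. Each value of $c_j$ therefore contributes rank at most 2.

Consider a combination of $P\le K/8$ truncated waves. Around each nonzero entry $n_0$, take the window $|n-n_0|<K$. On all but $2P+1$ of these windows, the combination is an exponential sum $p$ with at most $P$ frequencies.

The sums with these frequencies form a translation-invariant space of dimension at most $P$. On $K$ consecutive integers, its orthogonal projector has a diagonal entry at most $P/K$. Translating this point to $n_0$ gives
$$|p(n_0)|^2\le\frac PK\sum_{|n-n_0|<K}|p(n)|^2.$$
So the squared error on each such window is at least $1-P/K\ge7/8$. The total squared error exceeds $K/4$. ∎

## 6 Conclusions

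In fixed dimension, and up to quasi-polynomial factors, compression in bases 2 and 3 has a single source: plane waves cut off by rational polytopes. For matrices, the building blocks are modulated summation operators with rational slopes.

Theorem 1.2 is an existence result and is informative when $\varepsilon<1/Q$. The proof uses base 2 together with an odd base. Its exponent $C(d,q)$ is large, whereas Proposition 5.2 shows only that the exponent must be at least 2 for $d=1$, $q=3$. We leave open the optimal exponent and the case of general multiplicatively independent bases.
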